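\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\lmin}{\lambda^\star_{\min}}
\newcommand{\lmax}{\lambda^\star_{\max}}

\title{Semiparametric Bipartite Graph Representation Learning:\\ Global Convergence at the Optimal Rate with Heavy-Tailed Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
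A representation of a bipartite graph maps the vertices on both sides to short vectors whose inner products explain the edges. We study the semiparametric model of Na, Luo, Yang, Wang and Kolar, in which two one-layer networks embed the vertex features and the edge attributes follow an exponential family with unknown base measure. The existing guarantee for this model is local, requires Gaussian features, and loses logarithmic factors. We give a polynomial-time algorithm that needs no warm start. It converges linearly to an error of order $\sqrt{d/m}$, where $d$ is the feature dimension and $m$ the number of observed edges, once the numbers of vertices and edges exceed a constant multiple of $d$. For fixed rank and conditioning, both the error and the sample size are optimal up to constants. The result covers every pair of sigmoid, tanh and ReLU activations and every nondegenerate base measure with bounded support. The features may be Gaussian, or spherically symmetric with only $q>2$ moments. From a warm start, the same rate holds without spherical symmetry, and for sigmoid and tanh encoders of any fixed depth with invertible upper layers.
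\end{abstract}

\section{Introduction}\label{sec:intro}

Ratings, clicks and many other relational data form a bipartite graph whose vertices carry high-dimensional features. A common way to summarize such a graph is to train one encoder for each side, so that the inner product of two embeddings predicts the attribute of the edge between them. When the graph is generated by a pair of true encoders, one can ask how much data and computation it takes to recover them.

\citet{Na} posed this question for one-layer encoders with weights $U^\star\in\R^{d_1\times r}$, $V^\star\in\R^{d_2\times r}$ and an exponential family decoder with unknown base measure. Their main theorem states that gradient descent on a pairwise pseudo-likelihood converges linearly from a point near the truth. The features must be Gaussian. With $d=d_1+d_2$, the numbers of vertices and edges must be of order $d\log d$, or $d\log^3d$ if an encoder uses ReLU, and in the latter case one row of $U^\star$ must be known. Their paper leaves heavy-tailed features and deeper encoders open.

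We improve this theorem in four ways.
\begin{enumerate}
\item \emph{No warm start.} For Gaussian features and all nine pairs of activations, we recover the weights in polynomial time from $O(d)$ vertices and edges. Neither the base measure nor any entry of the weights is known (Theorem~\ref{thm:global}).
\item \emph{Optimal sample size and error.} No logarithmic factor remains. The error is $O(\sqrt{d/m})$ even if the $m$ observed edges far outnumber the vertices, and we prove matching lower bounds (Theorem~\ref{thm:lower}).
\item \emph{Heavy tails.} Local convergence at this rate needs only $q>2$ moments and mild bounds on marginal densities (Theorem~\ref{thm:local}). Convergence is global if the features are also spherically symmetric, as for the multivariate $t$ distribution.
\item \emph{Depth.} The local result extends to deep sigmoid and tanh encoders with invertible upper layers (Theorem~\ref{thm:deep}).
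\end{enumerate}
As in earlier work, $r$ is fixed. The constants of the local theorem are polynomial in $r$ and the inverse curvature. Those of the global theorem are free of the dimension, but are not polynomial in $r$.

There are two difficulties. First, the mean of an attribute is an unknown nonlinear function of the inner product, so moment tensors no longer split into one term per neuron. We instead reweight the sample so as to shift the mean of the features. After a suitable shift, the second moment becomes diagonally dominant in the basis of the true weights, whatever the base measure. Second, edges share vertices, ReLU has a kink, and heavy tails obstruct concentration of the Hessian. We therefore control the gradient directly, uniformly over a ball. The vertices then contribute only a relative error, and the additive error depends on the number of edges alone.

\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$, and $a\wedge b$, $a\vee b$ for the minimum and maximum. A parameter $W=(U,V)$ is treated as one long vector, and $u_i,v_i$ are the columns of $U,V$. The Euclidean norm is $\|\cdot\|$, the operator norm is $\|\cdot\|_{\op}$, and $\sigma_j$ is the $j$-th singular value. Constants $c,C>0$ may change from line to line, and depend only on the quantities $r,\kappa,\beta,\nu,K,q$ of Section~\ref{sec:assump}. \emph{With high probability} means with probability $1-O(1/d)$, and $1-O(e^{-\sqrt d})$ for Gaussian features, where the implied constants are absolute.

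\paragraph{Structure of the paper.} Section~\ref{sec:prelim} gives the model and reviews earlier work. Section~\ref{sec:method} describes the algorithm, Section~\ref{sec:theory} states its guarantees, and Section~\ref{sec:concl} concludes. The longer proofs are in Section~\ref{sec:proofs}, and the appendix collects concentration tools.

\section{Preliminaries and related work}\label{sec:prelim}

\subsection{Problem formulation}

We use the model and sampling scheme of \citet{Na}. The two sides of the graph have features $x\in\R^{d_1}$ and $z\in\R^{d_2}$. Each of $\phi_1,\phi_2$ is the sigmoid, tanh or ReLU function, applied entrywise. Put
\[
\Theta_W(x,z)=\langle\phi_1(U^Tx),\phi_2(V^Tz)\rangle,\qquad \Theta^\star=\Theta_{W^\star}.
\]
Given the features, the edge attributes are independent with law
\begin{equation}\label{eq:model}
P(dy\mid x,z)\propto\exp\{y\,\Theta^\star(x,z)\}\,f(dy),
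\end{equation}
where $f$ is unknown. Let $g(\theta)$ be the mean of $y$ at natural parameter $\theta$. This function is unknown too.

There are two independent complete bipartite graphs, each with $n_1$ independent copies of $x$ and $n_2$ independent copies of $z$. From each graph we draw $m$ edges uniformly with replacement, which gives samples
\[
\Omega=\{(y_k,x_k,z_k)\}_{k=1}^m,\qquad \Omega'=\{(y'_l,x'_l,z'_l)\}_{l=1}^m .
\]
Edges within a sample may share a vertex, and an edge drawn twice shows the same attribute. The effective number of edges is therefore $\bar m=m\wedge n_1n_2$.

\subsection{Applications and related work}

With $f$ supported on $\{0,1\}$, model \eqref{eq:model} describes link prediction. With $f$ supported on a finite scale, it describes ratings. Linear encoders and additive noise give inductive matrix completion \citep{JD,ZN,YM}.

The closest results are those of \citet{Zhong} and \citet{Na}. The former treat noiseless ratings $y=\Theta^\star$ with Gaussian features. For sigmoid and tanh they prove local convergence with $d\log^2d$ fresh samples per step. They outline a tensor initialization for the sigmoid, and leave convergence for ReLU open. Their tensor identity uses the linearity of $g$, so it does not supply a starting point in model \eqref{eq:model}. \citet{Na} introduced the semiparametric model and the loss that we use, building on pairwise conditional likelihood \citep{LQ,Ning}. Uniform concentration of gradients was used by \citet{Mei} for smooth losses and sub-Gaussian data, at a logarithmic cost. Truncating a gradient according to the current iterate is an idea of \citet{CC}.

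For Gaussian features and disjoint edges, \eqref{eq:model} is a multi-index model. The relevant subspace of such a model can be found from $O(d)$ samples if its generative leap exponent is at most two \citep{DLB}; see also \citet{CKM} and \citet{Troiani}. The examples in these papers include ReLU networks. We know of no earlier result verifying such a condition for every full-rank pair of weights and every base measure in \eqref{eq:model}, where a binary attribute leaves no room to transform the label. Lemmas~\ref{lem:probe} and~\ref{lem:dom} show that reweighted first and second moments always suffice. Principal Hessian directions are due to \citet{Li}, and reweighted second moments appear in Fourier PCA \citep{GVX}. \citet{GP} isolate first-layer neurons by assuming that they have high thresholds. Our reweighting produces a similar effect without that assumption.

\section{Methodology}\label{sec:method}

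Let $\ell(t)=\log(1+e^{-t})$. The pseudo-likelihood of \citet{Na} is $m^{-2}\sum_{k,l}\ell_{kl}(W)$, where
\[
\ell_{kl}(W)=\ell\big((y_k-y_l')\{\Theta_W(x_k,z_k)-\Theta_W(x'_l,z'_l)\}\big).
\]
It does not involve $f$.

\subsection{Gradient Descent}

For a constant $\tau\ge3$, let $\omega_W(x,z)$ be the indicator of
\[
\|x\|\vee\|z\|\le\tau\sqrt d\quad\text{and}\quad\|\phi_1(U^Tx)\|_\infty\vee\|\phi_2(V^Tz)\|_\infty\le\tau .
\]
Let $\cR(W)=\frac14\sum_i(\|u_i\|^2-1)^2$ if both activations are ReLU, and $\cR=0$ otherwise. We iterate
\begin{equation}\label{eq:gd}
W^{t+1}=W^t-\eta\,G(W^t),\qquad
G(W)=\frac1{m^2}\sum_{k,l=1}^m\omega_W(x_k,z_k)\,\omega_W(x_l',z_l')\,\nabla\ell_{kl}(W)+\nabla\cR(W),
\end{equation}
taking $\phi'(t)=\1\{t>0\}$ for ReLU. Every step uses the same data and costs $O(m^2+mrd)$ operations. For Gaussian features and sigmoid or tanh activations, all weights $\omega_W$ equal one with probability at least $1-4me^{-2d}$. In that case \eqref{eq:gd} is exactly the iteration of \citet{Na}.

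\subsection{Identifiability}

Permuting the pairs $(u_i,v_i)$ does not change $\Theta_W$. With two tanh encoders, neither does negating a pair. Let $\dist(W,W^\star)$ be the distance from $W$ to the orbit of $W^\star$ under these finitely many isometries. The iteration \eqref{eq:gd} commutes with them. With two ReLU encoders one may also replace $(u_i,v_i)$ by $(cu_i,v_i/c)$ for $c>0$. In that case we normalize the truth by $\|u_i^\star\|=1$, which is what $\cR$ enforces. Theorem~\ref{thm:pop} shows that no other ambiguity exists. In particular, no constraint is needed when only one encoder uses ReLU.

\subsection{Initialization}\label{sec:init}

We describe the Gaussian case, and reduce spherically symmetric features to it in Section~\ref{sec:pfglobal}. For $s=(s_1;s_2)\in\R^{d_1+d_2}$ define
\[
\Psi(s)=\E\,g\big(\Theta^\star(x+s_1,z+s_2)\big).
\]
Put $X=(x;z)$ and $\Lambda_s=\exp(s^TX-\|s\|^2/2)$. A change of measure gives $\Psi(s)=\E[y\Lambda_s]$, and hence
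\begin{equation}\label{eq:tilt}
\nabla\Psi(s)=\E[y\Lambda_s(X-s)],\qquad\nabla^2\Psi(s)=\E\big[y\Lambda_s\{(X-s)(X-s)^T-I\}\big].
\end{equation}
We write $\nabla_1,\nabla_{11},\nabla_{12}$ for the blocks of these derivatives. Each time one is needed, we estimate it by the sample version of \eqref{eq:tilt} on a fresh batch of vertex-disjoint edges, with $\Lambda_s$ capped at a constant.

The method builds finite lists $\cN_1\subset\R^{d_1}$ and $\cN_2\subset\R^{d_2}$ of unit vectors. Let $\cS_2(t)=\{tw':w'\in\cN_2\}$ if $\phi_2$ is tanh, and $\cS_2(t)=\{0\}$ otherwise. Steps 1 and 2 are stated for the first encoder, and are also run with the roles exchanged.

\begin{description}
\item[Step 1 (directions).] If $\phi_1$ is tanh or ReLU, let $\cN_1$ be a net of the unit sphere in the top-$r$ left singular space of the estimate of $\nabla_{12}\Psi(0)$. If $\phi_1$ is the sigmoid, then for each $s_2\in\cS_2(t_0)$ run gradient ascent on $\Psi(\cdot,s_2)$, from $0$ and with step size $1/(2\beta)$. Let $\cN_1$ consist of all nonzero iterates, normalized.
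\item[Step 2 (subspaces).] Place side by side the estimates of $\nabla_{11}\Psi(\pm t_1w,s_2)$ for all $w\in\cN_1$ and $s_2\in\cS_2(t_1)$. Let $\hat E_1$ be the top-$r$ left singular space of this matrix.
\item[Step 3 (search).] Let $\cW$ be the set of $(U,V)$ with all singular values in $[1/(2\kappa),2\kappa]$. Take a net of those $W\in\cW$ whose columns lie in $\hat E_1$ and $\hat E_2$. Return the net point $W^0$ that minimizes $\cR$ plus the average pairwise loss on a fresh batch of disjoint pairs of edges.
\end{description}
The numbers $t_0,t_1$, the meshes and the number of ascent steps are constants. The search in Step 3 has dimension $2r^2$, so all lists and nets have constant size.

\section{Theoretical analysis}\label{sec:theory}

We first study the population loss and the concentration of $G$, which together give local convergence. We then show that the initialization reaches the local region, and that the resulting rate is optimal.

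\subsection{Assumptions}\label{sec:assump}

\begin{assumption}\label{a:w}
The matrices $U^\star,V^\star$ have rank $r$, with singular values in $[1/\kappa,\kappa]$.
\end{assumption}

\begin{assumption}\label{a:f}
The base measure $f$ is a probability measure on $[-\beta,\beta]$, where $\beta\ge1$, with variance at least $\nu>0$.
\end{assumption}

\begin{assumption}\label{a:x}
There are $q\in(2,4]$ and $K\ge1$ such that $x$, and likewise $z$, satisfies the following.
\begin{enumerate}
\item[(a)] For every unit vector $a$, $\E|a^Tx|^q\le K^q$, and $a^Tx$ has a density bounded by $K$.
\item[(b)] The law of the projection of $x$ on any subspace of dimension $k\le2r$ dominates $K^{-k}$ times Lebesgue measure on the unit ball of that subspace.
\end{enumerate}
\end{assumption}

Bounded attributes are also assumed by \citet{Na}. Unlike them, we do not assume that $\Theta^\star$ is bounded, which fails for ReLU. Assumption~\ref{a:x} holds, with $q$ and $K$ free of the dimension, for the standard Gaussian law and for the multivariate $t$ law with more than two degrees of freedom. It asks for neither symmetry nor independent coordinates. Assumptions~\ref{a:w}--\ref{a:x} are in force from now on.

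\subsection{Properties of the Population Loss}

Take independent observations $(y,x,z)$ and $(y',x',z')$. Put
\[
Y=y-y',\qquad\vartheta(W)=\Theta_W(x,z)-\Theta_W(x',z'),\qquad J(W)=\nabla\vartheta(W),
\]
and let a star denote evaluation at $W^\star$. Define
\begin{gather*}
\bar\cL(W)=\E\,\ell(Y\vartheta(W))+\cR(W),\qquad
\rho(t)=\E\big[Y\ell'(Y(\vartheta^\star+t))\mid x,z,x',z'\big],\\
\cI=\E\big[\rho'(0)J^\star J^{\star T}\big],\qquad H^\star=\cI+\nabla^2\cR(W^\star).
\end{gather*}
The matrix $\cI$ is the population Hessian of \citet{Na}. Let $\lmin,\lmax$ be the extreme eigenvalues of $H^\star$. The identity $\rho(0)=0$ below is also from their paper.

\begin{lemma}\label{lem:basic}
We have $|g''|\le2\beta g'$ and $\nu e^{-2\beta|\theta|}\le g'(\theta)\le\beta^2$. Moreover $\rho(0)=0$, $|\rho|\le2\beta$, $|\rho''|\le\beta^3$, and
\[
\ell''(2\beta|\vartheta^\star+t|)\,g'(\Theta^\star(x,z))\le\rho'(t)\le\beta^2 .
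\]
\end{lemma}

\begin{proof}
The functions $g'$ and $g''$ are the second and third central moments of $y$, and $g'(0)\ge\nu$. This gives the first claims. If $\theta,\theta'$ are the two natural parameters, then
\[
-\ell'(Y\vartheta^\star)=\frac{e^{y'\theta+y\theta'}}{e^{y'\theta+y\theta'}+e^{y\theta+y'\theta'}} .
\]
Its product with the density $e^{y\theta+y'\theta'}$ is symmetric in $(y,y')$, while $Y$ is antisymmetric. So $\rho(0)=0$. For the rest use $|Y|\le2\beta$, $|\ell'|\le1$, $0<\ell''\le1/4$ and $|\ell'''|\le1/8$. The lower bound holds because $\ell''$ is even and decreasing on $[0,\infty)$, and the conditional mean of $Y^2$ is at least the conditional variance of $y$.
\end{proof}

\begin{theorem}[Curvature and separation]\label{thm:pop}
(a) We have $c\le\lmin\le\lmax\le8r\beta^2\kappa^2K^4+2$.

(b) For every $R>0$ there is a constant $c_R>0$ such that $\bar\cL(W)\ge\bar\cL(W^\star)+c_R$ whenever $W\in\cW$ and $\dist(W,W^\star)\ge R$.
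\end{theorem}

\subsection{Concentration of the Gradient}

The next theorem takes the place of Hessian concentration.

\begin{theorem}[Uniform linearization]\label{thm:lin}
There is $\tau_0$ such that for every $\tau\ge\tau_0$ there are $C_\star,R>0$ with the following property. If $m\wedge n_1\wedge n_2\ge C_\star d$, then with high probability
\[
\|G(W)-H^\star(W-W^\star)\|\le\frac{\lmin}2\|W-W^\star\|+C_\star\sqrt{\frac d{\bar m}}\qquad\text{for all }\|W-W^\star\|\le R .
\]
For fixed $q$, the number $\tau_0$ is bounded by a polynomial in $r,\kappa,\beta,K,1/\lmin$. The numbers $C_\star$ and $1/R$ are bounded by polynomials in these quantities and $\tau$.
\end{theorem}

\subsection{Local Linear Convergence}

\begin{theorem}[Local linear convergence]\label{thm:local}
In the setting of Theorem~\ref{thm:lin}, suppose also that $\bar m\ge(2C_\star/(\lmin R))^2d$ and $0<\eta\le1/\lmax$. With high probability, for every $W^0$ with $\|W^0-W^\star\|\le R$ and every $t\ge0$,
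\[
\|W^t-W^\star\|\le\Big(1-\frac{\eta\lmin}2\Big)^t\|W^0-W^\star\|+\frac{2C_\star}{\lmin}\sqrt{\frac d{\bar m}} .
\]
\end{theorem}

\begin{proof}
We have $\|I-\eta H^\star\|_{\op}\le1-\eta\lmin$. If $\|W^t-W^\star\|\le R$, Theorem~\ref{thm:lin} therefore gives
\[
\|W^{t+1}-W^\star\|\le(1-\eta\lmin/2)\|W^t-W^\star\|+\eta C_\star\sqrt{d/\bar m}\le R .
\]
The claim follows by induction.
\end{proof}

One event serves all starting points and all steps, so $W^0$ may depend on the data. For Gaussian features and smooth activations, the explicit lower bound on $\lmin$ in \citet{Na} can be inserted here.

\subsection{Global Linear Convergence}

Call a unit vector $w$ a \emph{$c_0$-probe} for $U^\star$ if $|w^Tu_i^\star|\ge c_0$ for all $i$, and likewise for $V^\star$. A long shift along a probe moves every preactivation far from zero. The next two lemmas concern Gaussian features.

\begin{lemma}\label{lem:probe}
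There are constants $\epsilon_0,c_0>0$ and a choice of the constants in Step 1 with the following property. If all estimates in that step have error at most $\epsilon_0$ in operator norm, then $\cN_1$ and $\cN_2$ contain $c_0$-probes for $U^\star$ and $V^\star$.
\end{lemma}

Since $\Psi$ depends on $s_1$ only through $U^{\star T}s_1$, we can write $\nabla_{11}\Psi(s)=U^\star H(s)U^{\star T}$ with $H(s)\in\R^{r\times r}$.

\begin{lemma}[Diagonal dominance]\label{lem:dom}
For every $c_0>0$ there are constants $t_1,c>0$, depending also on $c_0$, with the following property. Let $w,w'$ be $c_0$-probes for $U^\star,V^\star$, and fix $i\in[r]$. Put $s_1=-\operatorname{sign}(w^Tu_i^\star)\,t_1w$. Put $s_2=t_1w'$ if $\phi_2$ is tanh, and $s_2=0$ otherwise. Then
\[
|H_{ii}(s)|-\sum_{j\ne i}|H_{ij}(s)|\ge c .
\]
\end{lemma}

These lemmas imply that Step 2 finds the whole column space of each weight matrix. This leads to our main result.

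\begin{theorem}[Global linear convergence]\label{thm:global}
There are constants $c,C$ and a choice of the tuning constants, depending only on $r,\kappa,\beta,\nu,K,q$, such that the following holds. Let the features be standard Gaussian, or let them be spherically symmetric with $d_1\wedge d_2\ge C$. If
\[
m\wedge n_1\wedge n_2\ge Cd,
\]
then with high probability the iteration \eqref{eq:gd}, started at the output of Section~\ref{sec:init}, satisfies
\[
\dist(W^t,W^\star)\le(1-c)^t+C\sqrt{d/\bar m}\qquad\text{for all }t\ge0 .
\]
The initialization takes at most $Cd^3$ arithmetic operations.
\end{theorem}

\subsection{Optimality}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let the features be Gaussian, let $f$ be known, and let $d_1\ge2r+C$. Here $c,C$ are absolute. For every estimator $\hat W$, each of the following holds for some $W^\star$ in which both matrices have orthonormal columns.
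\begin{enumerate}
\item[(a)] With probability at least $1/2$, $\dist(\hat W,W^\star)\ge c\,\big(1\wedge\sqrt{d_1/(\beta^2\bar m)}\big)$.
\item[(b)] If $n_1\le d_1/8$, then $\E\dist^2(\hat W,W^\star)\ge1/2$ for every $m$.
\end{enumerate}
The same statements hold with the two sides exchanged.
\end{theorem}

The error in Theorem~\ref{thm:global} is thus optimal, and so is the condition on $m,n_1,n_2$ when $d_1\asymp d_2$. The bound stated by \citet{Na} has no statistical term, because their proof treats the empirical gradient at $W^\star$ as negligible. The hypotheses used for part (a) lie in a ball that shrinks as $\bar m$ grows, so such a term is needed even with a warm start.

\subsection{Deep Encoders}

Let $\phi_1,\phi_2\in\{\text{sigmoid},\tanh\}$ and take $\Theta_W(x,z)=\langle e_1(x),e_2(z)\rangle$, where
\[
e_1(x)=\phi_1\big(A_L^T\cdots\phi_1(A_2^T\phi_1(U^Tx))\big),\qquad e_2(z)=\phi_2\big(B_L^T\cdots\phi_2(B_2^T\phi_2(V^Tz))\big).
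\]
Now $W$ collects $U$, $V$ and all $A_l,B_l\in\R^{r\times r}$, and \eqref{eq:gd} trains every layer.

\begin{theorem}[Deep encoders]\label{thm:deep}
Suppose every $A_l^\star$ and $B_l^\star$ has its singular values in $[1/\kappa,\kappa]$. Then $c\le\lmin\le\lmax\le C$, and the bounds of Theorems~\ref{thm:lin} and~\ref{thm:local} hold, with constants that depend also on $L$.
\end{theorem}

\section{Conclusion}\label{sec:concl}

For fixed rank, an unknown base measure changes neither the optimal sample size nor the optimal error in this model, and both are attained in polynomial time. The same rate holds for heavy-tailed features, which answers the first question of \citet{Na}. Theorem~\ref{thm:deep} answers their second question locally, for smooth activations and invertible layers.

Several problems remain. The constants in Theorem~\ref{thm:pop} come from compactness, and the initialization is at least exponential in $r$. We do not know whether polynomial dependence on $r$ is possible when $f$ is unknown. Our global result also does not cover deep encoders or features without spherical symmetry.

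\section{Technical Proofs}\label{sec:proofs}

All three activations are nondecreasing and $1$-Lipschitz, with $|\phi(t)|\le1\vee|t|$. Since $x$ and $z$ are independent, every unit direction $D=(D_U,D_V)$ satisfies
\begin{equation}\label{eq:Jq}
\|\langle J^\star,D\rangle\|_{L_q}\le2\sqrt{2r}\,\kappa K^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:pop}}\label{sec:pfpop}

Write $\xi=U^{\star T}x$ and $\zeta=V^{\star T}z$.

\paragraph{Part (a).} The upper bound follows from \eqref{eq:Jq} and Lemma~\ref{lem:basic}. Let $D$ be a unit direction with columns $\dot u_i,\dot v_i$. Only the projections of $x$ and $z$ on the spans of $(U^\star,D_U)$ and $(V^\star,D_V)$ matter. We may therefore assume $d_1,d_2\le2r$. When all four features lie in their unit balls, $\rho'(0)\ge c$ by Lemma~\ref{lem:basic}. By Assumption~\ref{a:x}(b),
\[
D^TH^\star D\ge c\int\langle J^\star,D\rangle^2+D^T\nabla^2\cR(W^\star)D ,
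\]
where the integral is over the four unit balls. The right side is continuous in $(W^\star,D)$ by dominated convergence, and these pairs form a compact set. It remains to show that it never vanishes.

If it vanishes, then almost everywhere on the product of two unit balls
\begin{equation}\label{eq:tangent}
\sum_i\big\{\phi_1'(\xi_i)\phi_2(\zeta_i)\,\dot u_i^Tx+\phi_1(\xi_i)\phi_2'(\zeta_i)\,\dot v_i^Tz\big\}=\text{constant}.
\end{equation}
The functions $1,\phi_2(\zeta_1),\dots,\phi_2(\zeta_r)$ are linearly independent on the ball, because the $\zeta_i$ can be varied separately. Integrating \eqref{eq:tangent} in $z$ against a dual basis gives numbers $M_{ij}$ with
\[
\phi_1'(\xi_i)\,\dot u_i^Tx=\sum_jM_{ij}\phi_1(\xi_j).
\]
The right side depends only on $\xi$, so $\dot u_i=\sum_j\alpha_{ij}u_j^\star$. The right side is also additive in the $\xi_j$, and $\phi_1'$ is not constant near zero. A mixed difference in $(\xi_i,\xi_j)$ thus gives $\alpha_{ij}=0$ for $j\ne i$, and then $M_{ij}=0$ for $j\ne i$. Hence $\dot u_i=\alpha_iu_i^\star$, with $\alpha_it\phi_1'(t)=M_{ii}\phi_1(t)$ near $t=0$.

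For the sigmoid, $t=0$ gives $M_{ii}=0$ and so $\alpha_i=0$. For tanh, the coefficients of $t$ and $t^3$ give $\alpha_i=M_{ii}=3\alpha_i$, so again $\alpha_i=0$. In the same way $\dot v_i=\alpha_i'v_i^\star$, with $\alpha_i'=0$ unless $\phi_2$ is ReLU. Since $t\phi'(t)=\phi(t)$ for ReLU, \eqref{eq:tangent} now says that $\sum_i(\alpha_i+\alpha_i')\phi_1(\xi_i)\phi_2(\zeta_i)$ is constant. So $\alpha_i+\alpha_i'=0$. If either activation is smooth, this gives $D=0$. If both are ReLU, then $0=D^T\nabla^2\cR(W^\star)D=2\sum_i\alpha_i^2$ gives $D=0$. Both cases contradict $\|D\|=1$.

\paragraph{Part (b).} Again we may assume $d_1,d_2\le2r$. Put $\delta=\vartheta(W)-\vartheta^\star$. By Lemma~\ref{lem:basic}, $\int_0^\delta\rho\ge0$ always, and $\int_0^\delta\rho\ge c\delta^2$ on the unit balls. Thus
\[
\bar\cL(W)-\bar\cL(W^\star)=\E\int_0^\delta\rho(t)\,dt+\cR(W)\ge c\int\delta^2+\cR(W).
\]
By compactness in $(W,W^\star)$, it suffices to show that the right side vanishes only if $\dist(W,W^\star)=0$.

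We use an elementary fact. If $\phi(\tilde u^Tx)=M\phi(u^Tx)$ for all $x$, with $u,\tilde u\ne0$, then $\tilde u=Mu$ and $M\in\Gamma(\phi)$, where
\[
\Gamma(\text{sigmoid})=\{1\},\qquad\Gamma(\tanh)=\{\pm1\},\qquad\Gamma(\text{ReLU})=(0,\infty).
\]
Indeed the two vectors must be parallel. One then compares the values and slopes at zero and, for tanh, the limits at infinity.

Suppose $\Theta_W-\Theta^\star$ is constant on the balls. A dual basis for $1,\phi_2(v_1^Tz),\dots,\phi_2(v_r^Tz)$ gives $\phi_1(u_i^Tx)=\sum_jM_{ij}\phi_1(\xi_j)$. This extends to all $x$ by analyticity or homogeneity. So $u_i=\sum_j\alpha_{ij}u_j^\star$. Mixed distributional derivatives of the right side vanish and $\phi_1''\ne0$, so $\alpha_{ij}\alpha_{ik}=0$ for $j\ne k$. As $U$ has full rank, after a permutation each $u_i$ is parallel to $u_i^\star$. Then $\phi_1(u_i^Tx)=M_i\phi_1(\xi_i)$, so $u_i=M_iu_i^\star$ with $M_i\in\Gamma(\phi_1)$.

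Linear independence of $1,\phi_1(\xi_1),\dots,\phi_1(\xi_r)$ now gives $\phi_2(\zeta_i)=M_i\phi_2(v_i^Tz)$. Hence $v_i^\star=M_iv_i$ and $M_i\in\Gamma(\phi_1)\cap\Gamma(\phi_2)$. For two ReLU encoders, $\cR(W)=0$ forces $M_i=1$. In every case $\dist(W,W^\star)=0$. \qed

\subsection{Proof of Theorem~\ref{thm:lin}}\label{sec:pflin}

In this proof $C$ is bounded by a polynomial in $r,\kappa,\beta,K,\tau$. Let $\E_n$ be the average over all $(n_1n_2)^2$ quadruples $(x,z,x',z')$ of vertex features. Put $\tilde x=x\1\{\|x\|\le\tau\sqrt d\}$, and likewise for the other features. Define
\[
\chi(W)=\omega_W(x,z)\,\omega_W(x',z'),\qquad\delta(W)=\vartheta(W)-\vartheta^\star,\qquad\gamma=\chi(W^\star)\sqrt{\rho'(0)}\,J^\star .
\]
The conditional mean of $G(W)$ given all features is
\[
\bar G(W)=\E_n\big[\chi(W)\,\rho(\delta(W))\,J(W)\big]+\nabla\cR(W).
\]

\paragraph{Step 1. The truncation level.} By Markov's inequality, $P(\chi(W^\star)=0)\le8r\kappa^2K^2/\tau^2$. H\"older's inequality and \eqref{eq:Jq} give
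\[
\|\cI-\E\gamma\gamma^T\|_{\op}\le8r\beta^2\kappa^2K^4\,(8r\kappa^2K^2/\tau^2)^{1-2/q}.
\]
Choose $\tau_0\ge3K$ so that this is at most $\lmin/4$ for all $\tau\ge\tau_0$.

\paragraph{Step 2. The vertices.} For $\epsilon\in(0,1)$ to be chosen below, put
\[
T=(K^q/\epsilon)^{1/(q-2)},\qquad h=\frac{\epsilon}{32r\kappa KT^2},\qquad C_1=2\beta\tau\sqrt r .
\]
Call a feature \emph{critical} if its encoder uses ReLU and one of its true preactivations is within $h$ of $0$ or $\tau$. This has probability at most $4r\kappa Kh=\epsilon/(8T^2)$. Suppose $(n_1\wedge n_2)/d$ exceeds a suitable polynomial in $C$ and $1/\epsilon$. We claim that the following hold with high probability, for $x$ and for each of $z,x',z'$ in its place.
\begin{enumerate}
\item[(E1)] $\|(\E_n-\E)\tilde x\tilde x^T\|_{\op}\le\epsilon$.
\item[(E2)] For all unit $a$ and $D$, $|(\E_n-\E)\{(a^T\tilde x)^2\wedge T^2\}|\le\epsilon$ and $|(\E_n-\E)\{\langle\gamma,D\rangle^2\wedge(3C_1T)^2\}|\le\epsilon$.
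\item[(E3)] At most a fraction $\epsilon/(4T^2)$ of the copies of $x$ are critical.
\end{enumerate}

For (E1), let $\Sigma=\E\tilde x\tilde x^T$. For unit $a$, the events $\|x\|>\tau\sqrt d$ and $|a^Tx|\le1/(8K)$ each have probability at most $1/4$. So $I/(128K^2)\preceq\Sigma\preceq K^2I$. Multiply $\Sigma^{-1/2}\tilde x$ by a random sign and append $d_2$ independent signs. The resulting vector in $\R^d$ is centered and isotropic, has squared norm at most $Cd$, and has marginals of $L_q$ norm at most $14K^2$. Lemma~\ref{lem:tik} applies to it. For Gaussian features, Bernstein's inequality and a net give (E1) with probability $1-2e^{-d}$ instead.

For (E2), let $n=n_1\wedge n_2$. As in \citet{Hoeffding}, $\E_n$ is an average, over all injections of $[n]$ into the four vertex sets, of empirical means of $n$ i.i.d.\ quadruples. Also $\E\|\gamma\|^2\le Cd$. Apply Lemma~\ref{lem:clip} with $u=d$, then the inequalities of Minkowski and Markov. Finally, (E3) follows from Hoeffding's inequality.

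Fix features satisfying (E1)--(E3). For unit directions $D,D'$ let
\[
S^2=\sum_{B\in\{D,D'\}}\big(\|B_U^T\tilde x\|^2+\|B_V^T\tilde z\|^2+\|B_U^T\tilde x'\|^2+\|B_V^T\tilde z'\|^2\big),
\]
where the sum has two terms even if $D=D'$. For unit $a$ we have $\E((a^T\tilde x)^2-T^2)_+\le K^qT^{2-q}=\epsilon$. By (E1) and (E2), the same mean under $\E_n$ is at most $3\epsilon$. Now $S^2/4$ is a convex combination of squares of this form, and $S^2\1\{S>3T\}\le8(S^2/4-T^2)_+$. By convexity,
\begin{equation}\label{eq:ui}
\E[S^2\1\{S>3T\}]\vee\E_n[S^2\1\{S>3T\}]\le24\epsilon .
\end{equation}
Since $|\langle\gamma,D\rangle|\le C_1S$, the cap on $\langle\gamma,D\rangle^2$ in (E2) acts only when $S>3T$. Thus (E2) and \eqref{eq:ui} give
\begin{equation}\label{eq:gam}
\|(\E_n-\E)\gamma\gamma^T\|_{\op}\le C\epsilon .
\end{equation}
Let $\mathcal B$ be the event that $S>3T$ or one of the four features is critical. By \eqref{eq:ui} and (E3),
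\begin{equation}\label{eq:bad}
\E_n[S^2\1_{\mathcal B}]\le33\epsilon .
\end{equation}

\paragraph{Step 3. Linearizing $\bar G$.} Put $R=h/(4T)$ and let $W=W^\star+tD$ with $0\le t\le R$. Consider
\[
\Xi=\chi(W)\,\rho(\delta(W))\,\langle J(W),D'\rangle-t\,\langle\gamma,D\rangle\langle\gamma,D'\rangle .
\]
If $\chi(W)=1$, the embeddings at $W$ have norm at most $\tau\sqrt r$ and are within $tS$ of those at $W^\star$. Hence $|\langle J(W),D'\rangle|\le CS$ and $|\delta|\le C(tS+t^2S^2)$. Since $|\rho(\delta)|\le2\beta\wedge\beta^2|\delta|$, we get $|\rho(\delta)|\le CtS$. So $|\Xi|\le CtS^2$ always.

If a feature has norm above $\tau\sqrt d$, then $\Xi=0$. Otherwise, outside $\mathcal B$, every preactivation moves by at most $3Tt<h$ along the segment from $W^\star$ to $W$. So $\chi$ is constant on the segment and no kink is crossed. When $\chi=1$, Taylor's formula gives
\[
|\delta-t\langle J^\star,D\rangle|\le Ct^2S^2,\quad|\rho(\delta)-\rho'(0)\delta|\le Ct^2S^2,\quad|\langle J(W)-J^\star,D'\rangle|\le CtS^2 .
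\]
As $tS\le1$, it follows that $|\Xi|\le Ct^2T^3\le C\epsilon t$ outside $\mathcal B$. With \eqref{eq:bad} we obtain $\E_n|\Xi|\le C\epsilon t$.

Also $\|\nabla\cR(W)-t\nabla^2\cR(W^\star)D\|\le4t^2\le\epsilon t$. Take the supremum over $D'$, and use \eqref{eq:gam} and Step 1. With $\epsilon=\frac12\wedge\lmin/(4C)$ this yields
\begin{equation}\label{eq:barG}
\|\bar G(W)-H^\star(W-W^\star)\|\le(\lmin/4+C\epsilon)\,t\le\tfrac12\lmin\|W-W^\star\| .
\end{equation}

\paragraph{Step 4. The edges.} It remains to bound $\sup_W\|G(W)-\bar G(W)\|$, conditionally on the features. A summand of $G$ consists of $4r$ terms, one for each neuron and each of the four features. They all have the same form as $\psi_W\tilde x$, where
\[
\psi_W=\chi(W)\,Y\ell'(Y\vartheta(W))\,\phi_1'(u_i^Tx)\,\phi_2(v_i^Tz),\qquad|\psi_W|\le2\beta\tau .
\]
Because of the factor $\chi(W)$, we may replace each activation value $\phi$ by $\phi\wedge\tau$. At each sample point, $\psi_W$ is then a $C$-Lipschitz function of at most $8r+1$ quantities. These are the capped activations, the indicators $\1\{\phi\le\tau\}$ and, for ReLU, $\1\{u_i^Tx>0\}$. For the smooth activations, $\phi'$ is a polynomial in $\phi$.

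Each of these quantities is a bounded monotone function of one linear form. It thus ranges over a VC-subgraph class of index at most $d+2$, whose $L_2(Q)$ entropy at radius $\alpha\le1$ is at most $Cd\log(e/\alpha)$ for every probability measure $Q$ \citep[Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18]{VW}. Entropies add, so $\{\psi_W/(2\beta\tau)\}$ satisfies the hypothesis of Lemma~\ref{lem:mult} with $p=Cd$.

Let $G_{\rm full}$ be $G$ computed from all $n_1n_2$ edges of each graph. First condition on all attributes as well. The double sum in $G$ is the average, over $j\in[m]$, of the means over the pairs $(k,k+j\bmod m)$. For each $j$ these $m$ pairs are i.i.d., and their expected contribution is that in $G_{\rm full}$. Their feature $\tilde x$ has second moment $\E_n\tilde x\tilde x^T\preceq2K^2I$.

Next decompose $G_{\rm full}-\bar G$ in the same way, into $n_1n_2$ cyclic matchings of the edges of the two graphs. Given the features, each matching is a centered mean of $n_1n_2$ independent terms. The average of their second moments is again $\E_n\tilde x\tilde x^T$.

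Apply Lemma~\ref{lem:mult} to every matching with $b=\tau\sqrt d$ and $u=\sqrt d$. Minkowski's inequality gives
\[
\Big\|\sup_W\|G(W)-\bar G(W)\|\Big\|_{L_u}\le C\Big(\sqrt{\frac d{\bar m}}+\frac d{\bar m}\Big)\le C\sqrt{\frac d{\bar m}} .
\]
By Markov's inequality, the supremum is at most $e$ times this bound with probability $1-e^{-\sqrt d}$. Together with \eqref{eq:barG}, this proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:probe}}

In this subsection and the next, put
\[
\xi=U^{\star T}(x+s_1),\qquad\zeta=V^{\star T}(z+s_2),\qquad b=\phi_2(\zeta),\qquad\Theta=\langle\phi_1(\xi),b\rangle .
\]
We use the following consequence of Weyl's inequality. If $M$ has rank at most $r$ and $\hat P$ projects on the top-$r$ left singular space of $\hat M$, then
\begin{equation}\label{eq:svd}
\|(I-\hat P)M\|_{\op}\le\sigma_{r+1}(\hat M)+\|\hat M-M\|_{\op}\le2\|\hat M-M\|_{\op}.
\end{equation}

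\paragraph{Case 1, $\phi_1$ is tanh or ReLU.} Take $s=0$ and $M=\nabla_{12}\Psi(0)=\E[g(\Theta)xz^T]$. This matrix has rank at most $r$ and norm at most $\beta$. Stein's identity in $z$ gives
\[
M^Tu_i^\star=\E[\xi_ig(\Theta)z]=\sum_jv_j^\star\,\E\big[\xi_i\phi_1(\xi_j)\,g'(\Theta)\,\phi_2'(\zeta_j)\big].
\]
For $j=i$ the integrand is nonnegative, since $t\phi_1(t)\ge0$. It is at least $c$ on the event $\{\xi_i,\zeta_i\ge1/\kappa,\ \|\xi\|\vee\|\zeta\|\le C\}$, which has probability at least $c$. As $\sigma_r(V^\star)\ge1/\kappa$, we get $\|M^Tu_i^\star\|\ge c$. By \eqref{eq:svd},
\[
c\le\|M^Tu_i^\star\|\le\beta\|\hat Pu_i^\star\|+2\kappa\epsilon_0 .
\]
So $\|\hat Pu_i^\star\|\ge c$ for all $i$ when $\epsilon_0$ is small.

Let $Z$ be standard Gaussian in the range of $\hat P$. Then $P(|Z^Tu_i^\star|\le\|\hat Pu_i^\star\|/(2r))\le1/(2r)$ and $P(\|Z\|>2\sqrt r)\le1/4$. By a union bound, some value of $Z/\|Z\|$ is a $c$-probe. A net of mesh $c/(2\kappa)$ therefore contains a $c/2$-probe.

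\paragraph{Signs of the second embedding.} If $\phi_2$ is tanh, Case 1 supplies a probe $w'\in\cN_2$. Take $s_2=tw'$ and $\varsigma_i=\operatorname{sign}(w'^Tv_i^\star)$. Otherwise $b\ge0$, and we take $s_2=0$ and $\varsigma_i=1$. In all cases, Gaussian tail bounds give, for $t\ge1$ and $a>0$,
\begin{equation}\label{eq:b}
P(\varsigma_ib_i\ge c,\ \|b\|_1\le C)\ge c,\qquad P(\varsigma_ib_i<0)\le e^{-ct^2},\qquad P(\|b\|_1>a)\le2e^{-ca^2}.
\end{equation}
Suppose $\phi_1$ is bounded. Then $|\Theta|\le\|b\|_1$, so $g'(\Theta)\ge c$ on the first event. Moreover $|b_i|\le1$ on the second event. Hence there is a constant $t_0$ such that, for all $t\ge t_0$ and all values of $x$ and $s_1$,
\begin{equation}\label{eq:sign}
c\le\varsigma_i\,\E_z[g'(\Theta)b_i]\le C .
\end{equation}

\paragraph{Case 2, $\phi_1$ is the sigmoid.} Consider the ascent for the shift $s_2$ above, with $t=t_0$. We have $\nabla_1\Psi=\sum_iu_i^\star\,\E[g'(\Theta)\phi_1'(\xi_i)b_i]$. If $|s_1^Tu_i^\star|\le1$ for some $i$, then $\E\phi_1'(\xi_i)\ge c$. By \eqref{eq:sign} and $\sigma_r(U^\star)\ge1/\kappa$, this implies $\|\nabla_1\Psi\|\ge c_1$ for a constant $c_1\in(0,1)$.

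From \eqref{eq:tilt} we have $|\Psi|\le\beta$, $\|\nabla\Psi\|\le\beta$ and $\|\nabla^2\Psi\|_{\op}\le2\beta$. Take $\epsilon_0\le c_1/2$. A step from such a point $s_1$ increases $\Psi$ by at least
\[
\frac{\|\nabla_1\Psi\|^2-\epsilon_0^2}{4\beta}\ge\frac{3c_1^2}{16\beta}.
\]
So within $k_0=\lceil11\beta^2/c_1^2\rceil$ steps, some iterate has $|s_1^Tu_i^\star|>1$ for all $i$. Every step has length at most one. After normalization, this iterate is a $1/k_0$-probe. The argument for $\cN_2$ is symmetric. \qed

\subsection{Proof of Lemma~\ref{lem:dom}}

Write $t$ for $t_1$. All $o(\cdot)$ terms refer to $t\to\infty$, uniformly over the models and probes allowed. The means $\mu_j=\E\xi_j$ satisfy $c_0t\le|\mu_j|\le\kappa t$, and $\mu_i<0$. Differentiating $\Psi$ twice in $\mu$ gives
\[
H_{ij}=\1\{i=j\}\,\mathsf D+\E\big[g''(\Theta)\phi_1'(\xi_i)\phi_1'(\xi_j)b_ib_j\big],\qquad\mathsf D=\E[g'(\Theta)\phi_1''(\xi_i)b_i].
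\]
For ReLU, the last expression means $\varphi(0)\,\E[g'(\Theta)b_i\mid\xi_i=0]$, where $\varphi$ is the density of $\xi_i$. Since $|g''|\le2\beta g'$,
\[
|H_{ii}|-\sum_{j\ne i}|H_{ij}|\ge|\mathsf D|-\mathsf O,\qquad\mathsf O=2\beta\,\E\Big[g'(\Theta)\phi_1'(\xi_i)|b_i|\sum_j\phi_1'(\xi_j)|b_j|\Big].
\]

\paragraph{Case 1, $\phi_1$ is the sigmoid or tanh.} Let $A=\E\phi_1'(\xi_i)$. Since $\phi_1'(v)\ge e^{-2|v|}/4$, we have $A\ge ce^{-2\kappa t}$. The event $\cE=\{\|\xi-\mu\|_\infty\le c_0t/2\}$ fails with probability at most $2re^{-ct^2}=o(A)$.

On $\cE$ we have $\max_j\phi_1'(\xi_j)=o(1)$. As $g'\le\beta^2$ and $b$ is independent of $\xi$, it follows that $\mathsf O=o(A)$. On $\cE$ we also have $\xi_i\le-1$, where $\phi_1''\ge\frac25\phi_1'$. By \eqref{eq:sign} and the boundedness of $\phi_1''$,
\[
\varsigma_i\mathsf D\ge cA-CP(\cE^c).
\]
Thus $|\mathsf D|-\mathsf O\ge(c-o(1))A$.

\paragraph{Case 2, $\phi_1$ is ReLU.} The idea is that the density of $\xi_i$ at the kink is much larger than its mass beyond the kink. With $c_2=c_0/\kappa^2$,
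\begin{equation}\label{eq:mills}
\varphi(v)\le\varphi(0)\,e^{-c_2tv}\qquad(v\ge0).
\end{equation}
Write $\xi=\xi^\circ+\xi_i\,U^{\star T}u_i^\star/\|u_i^\star\|^2$. Then $\xi^\circ$, $\xi_i$ and $b$ are independent. Put $\Theta^\circ=\langle\phi_1(\xi^\circ),b\rangle$, so that
\[
\mathsf D=\varphi(0)\,\E[g'(\Theta^\circ)b_i],\qquad|\Theta-\Theta^\circ|\le\kappa^2|\xi_i|\,\|b\|_1 .
\]
Let $A=\E[g'(\Theta^\circ)|b_i|]$. With probability at least $1/2$ we have $\|\xi^\circ\|_\infty\le Ct$. So \eqref{eq:b} and Lemma~\ref{lem:basic} give $A\ge ce^{-Ct}$.

Let $\cE=\{\|b\|_1\le t^{2/3},\ \varsigma_ib_i\ge0\}$, an event that depends only on $z$. By \eqref{eq:b} and the Cauchy--Schwarz inequality,
\[
\E[(1+\|b\|_1^2)\1_{\cE^c}]\le Ce^{-ct^{4/3}}=o(A).
\]
Hence $\varsigma_i\mathsf D\ge(1-o(1))\,\varphi(0)A$. On $\cE$, Lemma~\ref{lem:basic} gives $g'(\Theta)\le g'(\Theta^\circ)\exp(2\beta\kappa^2t^{2/3}|\xi_i|)$. Splitting along $\cE$ and using \eqref{eq:mills},
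\begin{align*}
\mathsf O&\le2\beta t^{2/3}A\int_0^\infty e^{2\beta\kappa^2t^{2/3}v}\varphi(v)\,dv+2\beta^3P(\xi_i>0)\,\E[\|b\|_1^2\1_{\cE^c}]\\
&\le\varphi(0)\Big\{\frac{2\beta t^{2/3}A}{c_2t-2\beta\kappa^2t^{2/3}}+o(A)\Big\}=o(\varphi(0)A).
\end{align*}
Thus $|\mathsf D|-\mathsf O\ge(1-o(1))\,\varphi(0)A$, and $\varphi(0)\ge ce^{-Ct^2}$. In both cases, a large constant $t$ proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:global}}\label{sec:pfglobal}

By Theorem~\ref{thm:pop}(a), the numbers $\tau,\eta,C_\star$ and $R\le1$ of Theorem~\ref{thm:local} can be taken to be constants. The event in that theorem serves all starting points, and \eqref{eq:gd} commutes with the symmetries. It is therefore enough to prove $\dist(W^0,W^\star)\le R$ with high probability.

\paragraph{Independent batches.} Let $N=\lfloor Cd/4\rfloor$, with $C$ as in the theorem. Scan the first $N$ edges of $\Omega$, and keep each edge that shares no vertex with an earlier one. Given the past, an edge is kept with probability at least $1/2$. So at least $N/4$ edges are kept, with probability $1-e^{-cN}$. The selection uses only the indices, so the kept triples are i.i.d. This provides any constant number of batches, each of size any constant multiple of $d$.

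\paragraph{Accuracy of the estimates.} Let the features be Gaussian and $\|s\|\le B$. Below, $C_B$ may depend also on $B$. Replacing $\Lambda_s$ by $\Lambda_s\wedge\Lambda$ changes \eqref{eq:tilt} by at most $C_B/\Lambda$ in operator norm, because $(\Lambda_s-\Lambda)_+\le\Lambda_s^2/\Lambda$ and $\E\Lambda_s^4\le e^{6B^2}$. After capping, the linear or quadratic form of a summand at a unit vector has sub-exponential norm at most $C_B\Lambda$. Apply Bernstein's inequality on a $1/4$-net of the sphere. For any constants $B,\epsilon,k$, a batch of size $O(d)$ then gives error at most $\epsilon$ with probability $1-e^{-d}/k$.

Each shift is independent of the batch used for it. There are constantly many shifts, and their norms are bounded by a constant as long as the earlier estimates are accurate. So we may assume that all estimates have error at most any prescribed constant $\epsilon\le\epsilon_0$.

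\paragraph{The subspaces.} Let $\mathcal H$ be the population version of the matrix in Step 2. Its columns lie in the span of $U^\star$. Take a unit vector $v$ in this span and put $\alpha=U^{\star T}v$. Choose $i$ with $|\alpha_i|=\|\alpha\|_\infty\ge1/(\kappa\sqrt r)$. By Lemmas~\ref{lem:probe} and~\ref{lem:dom}, one of the shifts $s$ in Step 2 has $|(H(s)\alpha)_i|\ge c|\alpha_i|$. So
\[
\|\mathcal H^Tv\|\ge\|U^\star H(s)\alpha\|\ge c .
\]
Hence $\mathcal H$ has the same column space as $U^\star$, and $\sigma_r(\mathcal H)\ge c$. By \eqref{eq:svd}, the projection $\hat P_1$ on $\hat E_1$ satisfies $\|(I-\hat P_1)U^\star\|_{\op}\le C\epsilon$. The same holds for $V^\star$.

\paragraph{Spherically symmetric features.} We select vertices of nearly equal norm and replace their norms by Gaussian ones. Let $\varrho=\|x\|/\sqrt{d_1}$. The first coordinate of $x$ equals $\varrho\,\theta$, with $\theta$ independent of $\varrho$ and $\E\theta^2=1$. So $\E\varrho^2\le K^2$, and
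\[
\tfrac34P(\varrho\le a)\le P(|\varrho\theta|\le2a)\le4Ka .
\]
Hence $\varrho\in[1/(22K),2K]$ with probability at least $1/2$. Divide this range into intervals of a small constant length $h$, and use one batch to pick the most frequent. With high probability it has mass at least $ch$. Let $\varrho_1$ be its left end, and choose $\varrho_2$ for $z$ in the same way.

In Steps 1 and 2, keep only the edges whose two scaled norms lie in the chosen intervals. This is a fraction at least $ch^2$, with high probability. Replace $x$ by $\bar x=\|x_0\|\,x/\|x\|$ for a fresh $x_0\sim N(0,I_{d_1})$, and likewise $z$ by $\bar z$. Then $(\bar x;\bar z)$ is standard Gaussian. Since $\E(\|x_0\|-\sqrt{d_1})^2\le2$, a kept edge satisfies, for unit $a$,
\[
\E\{a^T(x-\varrho_1\bar x)\}^2\le2h^2+16K^2/d_1 .
\]
The two sides remain independent, so
\[
\|\Theta^\star(x,z)-\Theta^\star(\varrho_1\bar x,\varrho_2\bar z)\|_{L_2}\le C\{h+(d_1\wedge d_2)^{-1/2}\}.
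\]
Now use that $g$ is $\beta^2$-Lipschitz, and the Cauchy--Schwarz inequality. The estimates have the same means as in the Gaussian model with weights $(\varrho_1U^\star,\varrho_2V^\star)$, up to a bias of $C_B\{h+(d_1\wedge d_2)^{-1/2}\}$. They concentrate as before. That model has the same column spaces and satisfies Assumption~\ref{a:w} with $22K\kappa$ in place of $\kappa$. Lemmas~\ref{lem:probe} and~\ref{lem:dom} did not use the normalization of the ReLU weights. So $B$ and $\epsilon$ do not depend on $h$, and the bias is below $\epsilon/2$ for small $h$ and $d_1\wedge d_2\ge C$. The subspace bound follows as before.

\paragraph{The search.} For small $\epsilon$, the point $(\hat P_1U^\star,\hat P_2V^\star)$ lies in $\cW$. A net of mesh $\epsilon$ thus contains a point within $C\epsilon$ of $W^\star$. The function $\bar\cL$ is $C$-Lipschitz on $\cW$. At each net point the pairwise loss has variance at most $C$, and for Gaussian features it is sub-exponential. By the inequality of Chebyshev or Bernstein, a batch of size $O(d)$ estimates $\bar\cL$ within $\epsilon$ at all net points, with high probability. Hence $\bar\cL(W^0)\le\bar\cL(W^\star)+C\epsilon$. Take $C\epsilon<c_R$. Theorem~\ref{thm:pop}(b) gives $\dist(W^0,W^\star)<R$.

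Finally, there are constantly many moment estimates and singular value decompositions, and each costs $O(d^3)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\mathbf e_j$ be the coordinate vectors. For a unit vector $u$ orthogonal to $\mathbf e_2,\dots,\mathbf e_r$, let $W_u$ have $U=(u,\mathbf e_2,\dots,\mathbf e_r)$ and $V=(\mathbf e_1,\dots,\mathbf e_r)$. A nontrivial symmetry moves $V$ by at least $2$. So $\dist(W_u,W_{u'})=\|u-u'\|$.

(a) Take $u=\sqrt{1-\epsilon^2}\,\mathbf e_1+\epsilon v$, where $v$ ranges over a $1/2$-separated set of at least $e^{cd_1}$ unit vectors orthogonal to $\mathbf e_1,\dots,\mathbf e_r$. Since $g'\le\beta^2$, the Kullback--Leibler divergence between natural parameters $\theta$ and $\theta'$ is at most $\beta^2(\theta-\theta')^2/2$. At most $2\bar m$ distinct edges are seen, and $\E(\Theta_{W_u}-\Theta_{W_{u'}})^2\le4\epsilon^2$. So any two laws of the data have divergence at most $4\beta^2\bar m\epsilon^2$. Apply Fano's inequality with $\epsilon^2=1\wedge cd_1/(\beta^2\bar m)$.

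(b) Draw $u$ uniformly from the unit sphere of $E=\{\mathbf e_2,\dots,\mathbf e_r\}^\perp$. Let $P$ project on the vectors in $E$ that are orthogonal to all $2n_1$ features on the first side. Its rank is at least half the dimension of $E$. The reflection $u'=u-2Pu$ has the same joint law with the data as $u$. Thus
\[
\E\dist^2(\hat W,W_u)\ge\tfrac14\E\|u-u'\|^2=\E\|Pu\|^2\ge\tfrac12 .
\]
Some $u$ attains this average. \qed

\subsection{Proof of Theorem~\ref{thm:deep}}

\paragraph{Concentration.} On the ball $\|W-W^\star\|\le1$, the score $\Theta_W$ is a smooth function of the first-layer activations and the upper weights. Its derivatives of order at most two are bounded by $C$. So \eqref{eq:Jq} holds with a constant on the right, which gives $\lmax\le C$ and Step 1 of Section~\ref{sec:pflin}.

The pointwise bounds of Steps 2 and 3 hold with $S+1$ in place of $S$ and a larger $C_1$. This changes only constants, since $S+1\le4T$ when $S\le3T$, and $S+1\le2S$ otherwise. The weights in the combination $S^2/4$ now sum to at most one, which suffices. No feature is critical.

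In Step 4 take the supremum over $\|W-W^\star\|\le1$. Each function $\psi_W$ is also Lipschitz in the $2(L-1)r^2$ upper weights, which adds $C\log(e/\alpha)$ to the entropy. The gradient coordinates of these weights are covered by Lemma~\ref{lem:mult} with $X_k=1$.

\paragraph{Curvature.} Let a dot denote the derivative at $W^\star$ in a direction $D$. The compactness argument of Section~\ref{sec:pfpop} leaves one thing to show: if $\langle\dot e_1(x),e_2(z)\rangle+\langle e_1(x),\dot e_2(z)\rangle$ is constant on the unit balls, then $D=0$. The image of the ball under $e_2$ has nonempty interior, so $1$ and the coordinates of $e_2$ are linearly independent. A dual basis gives $\dot e_1=Me_1$ for a matrix $M$. By analyticity this holds for all $x$.

We show by induction on $L$ that this relation forces the weights of $e_1$ to have zero derivative. The argument separates the layers by their singularities, in the spirit of \citet{Fefferman}. Write $e_1=F(a)$, where $a=\phi_1(\xi)$ and $\xi=U^{\star T}x$. For $L=1$, $F$ is the identity. The maps $F$ and $\dot F$ are analytic on all of $\R^r$, and the Jacobian $F'$ is everywhere invertible. So $Q=(F')^{-1}(MF-\dot F)$ is analytic on $\R^r$, and
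\[
\phi_1'(\xi_i)\,\dot u_i^Tx=Q_i(a).
\]
As before, $\dot u_i=\sum_j\alpha_{ij}u_j^\star$. The vector $a$ stays in a bounded cube, on which $Q$ and its derivatives are bounded. Letting $\xi_j\to\infty$ with the other coordinates fixed gives $\alpha_{ij}=0$ for $j\ne i$. Then
\[
\frac{\partial Q_i}{\partial a_i}=\alpha_{ii}\Big(1+\xi_i\frac{\phi_1''(\xi_i)}{\phi_1'(\xi_i)}\Big).
\]
The ratio $\phi_1''/\phi_1'$ tends to $-1$ or $-2$ at infinity, so boundedness forces $\alpha_{ii}=0$. Hence $\dot U=0$ and $\dot F=MF$ on $\R^r$. This is the same relation for an encoder of depth $L-1$, which completes the induction. The second encoder is handled in the same way. Theorem~\ref{thm:local} then follows as before. \qed

\appendix
\section{Auxiliary Results}

Here $C$ is an absolute constant and $\varepsilon_k$ are independent random signs.

\begin{lemma}[{\citealp[Theorem 1]{Tik}}]\label{lem:tik}
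Let $q\in(2,4]$ and $n\ge2d$. Let $X_1,\dots,X_n$ be i.i.d.\ centered isotropic vectors in $\R^d$ with $\E|a^TX_1|^q\le B$ for all unit $a$. With probability at least $1-1/d$,
\[
\Big\|\frac1n\sum_kX_kX_k^T-I\Big\|_{\op}\le C_q\Big\{\frac{\max_k\|X_k\|^2}n+B^{2/q}\Big(\frac dn\Big)^{1-2/q}\log^4\frac nd\Big\},
\]
where $C_q$ depends only on $q$.
\end{lemma}

For independent vectors $X_k$ and a $1$-Lipschitz function $F$ with $F(0)=0$, symmetrization and contraction \citep[Theorem 4.12]{LT} give
\begin{equation}\label{eq:contr}
\E\sup_{\|a\|=1}\Big|\frac1n\sum_k\{F(a^TX_k)-\E F(a^TX_k)\}\Big|\le\frac4n\Big(\sum_k\E\|X_k\|^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:clip}
Let $X_1,\dots,X_n$ be i.i.d., $F(t)=t^2\wedge T^2$ and $u\ge1$. Then
\[
\Big\|\sup_{\|a\|=1}\Big|\frac1n\sum_kF(a^TX_k)-\E F(a^TX_1)\Big|\Big\|_{L_u}\le C\,\frac{T\sqrt{\E\|X_1\|^2}+T^2\sqrt u}{\sqrt n}.
\]
\end{lemma}

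\begin{proof}
The function $F$ is $2T$-Lipschitz and takes values in $[0,T^2]$. Use \eqref{eq:contr} for the mean and the bounded differences inequality for the deviation.
\end{proof}

\begin{lemma}\label{lem:mult}
Let $Z_1,\dots,Z_n$ be independent, and let $X_k=X(Z_k)$ be vectors of dimension at most $d$. Suppose $\|X_k\|\le b$ and $\frac1n\sum_k\E X_kX_k^T\preceq\sigma^2I$. Let $\mathcal F$ be a separable class of functions bounded by one. Suppose its $L_2(Q)$ entropy at radius $\alpha\le1$ is at most $p\log(e/\alpha)$ for every finitely supported probability measure $Q$, where $p\ge d$. Then, for $u\ge1$,
\[
\Big\|\sup_{\psi\in\mathcal F}\Big\|\frac1n\sum_k\{\psi(Z_k)X_k-\E\psi(Z_k)X_k\}\Big\|\Big\|_{L_u}\le C\Big(\sigma\sqrt{\frac{p+u}n}+\frac{bu}n\Big).
\]
\end{lemma}

\begin{proof}
We may take $\sigma=1$. Let $\mathcal Z$ be the supremum, and put
\[
\Phi(a)=\sup_{\psi\in\mathcal F}\Big|\frac1n\sum_k\varepsilon_k\psi(Z_k)\,a^TX_k\Big| .
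\]
This is a seminorm in $a$. By symmetrization, $\E\mathcal Z\le4\,\E\max_{a\in\cN}\Phi(a)$ for a $1/2$-net $\cN$ of the unit sphere with $|\cN|\le5^d$.

Let $T=\sqrt{n/d}$, and let $c_k(a)$ be $a^TX_k$ clipped to $[-T,T]$. Define
\[
A_1=\sup_{\|a\|=1}\frac1n\sum_k(|a^TX_k|-T)_+,\qquad A_2=\sup_{\|a\|=1}\frac1n\sum_kc_k(a)^2 .
\]
By \eqref{eq:contr},
\[
\E A_1\le1/T+4\sqrt{d/n}=5\sqrt{d/n},\qquad\E A_2\le1+8T\sqrt{d/n}=9 .
\]
Condition on the $Z_k$ and fix $a\in\cN$. Let $Q_a$ put mass proportional to $c_k(a)^2$ on $Z_k$. The process $\psi\mapsto\frac1n\sum_k\varepsilon_k\psi(Z_k)c_k(a)$ is sub-Gaussian for the norm $\sqrt{A_2/n}\,\|\cdot\|_{L_2(Q_a)}$. By Dudley's tail bound \citep[Theorem 8.1.6]{Ver}, its absolute supremum exceeds $C\sqrt{A_2(p+v)/n}$ with probability at most $2e^{-v}$. A union bound over $\cN$ and integration in $v$ give
\[
\E_\varepsilon\max_{a\in\cN}\Phi(a)\le A_1+C\sqrt{A_2\,p/n}.
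\]
Hence $\E\mathcal Z\le C\sqrt{p/n}$.

Finally, $n\mathcal Z$ is a supremum of sums of independent centered variables bounded by $2b$, and each sum has variance at most $n$. Talagrand's inequality for independent summands \citep[Theorem 1.1]{KR} gives
\[
P\big\{\mathcal Z>2\E\mathcal Z+C(\sqrt{v/n}+bv/n)\big\}\le e^{-v}\qquad(v>0).
\]
Integrating this tail proves the lemma.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Chen et~al.(2020)]{CKM} S.~Chen, A.~R. Klivans and R.~Meka. Learning deep ReLU networks is fixed-parameter tractable. arXiv:2009.13512, 2020.
\bibitem[Chen and Cand\`es(2017)]{CC} Y.~Chen and E.~J. Cand\`es. Solving random quadratic systems of equations is nearly as easy as solving linear systems. \emph{Comm. Pure Appl. Math.}, 70, 2017.
\bibitem[Damian et~al.(2025)]{DLB} A.~Damian, J.~D. Lee and J.~Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.
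\bibitem[Fefferman(1994)]{Fefferman} C.~Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoam.}, 10, 1994.
\bibitem[Goel and Panigrahy(2019)]{GP} S.~Goel and R.~Panigrahy. Recovering the lowest layer of deep networks with high threshold activations. arXiv:1903.09231, 2019.
\bibitem[Goyal et~al.(2014)]{GVX} N.~Goyal, S.~Vempala and Y.~Xiao. Fourier PCA and robust tensor decomposition. \emph{STOC}, 2014.
\bibitem[Hoeffding(1963)]{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem[Jain and Dhillon(2013)]{JD} P.~Jain and I.~S. Dhillon. Provable inductive matrix completion. arXiv:1306.0626, 2013.
\bibitem[Klein and Rio(2005)]{KR} T.~Klein and E.~Rio. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.}, 33, 2005.
\bibitem[Ledoux and Talagrand(1991)]{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
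\bibitem[Li(1992)]{Li} K.-C. Li. On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. \emph{J. Amer. Statist. Assoc.}, 87, 1992.
\bibitem[Liang and Qin(2000)]{LQ} K.-Y. Liang and J.~Qin. Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. \emph{J. Roy. Statist. Soc. B}, 62, 2000.
\bibitem[Mei et~al.(2018)]{Mei} S.~Mei, Y.~Bai and A.~Montanari. The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.}, 46, 2018.
\bibitem[Na et~al.(2020)]{Na} S.~Na, Y.~Luo, Z.~Yang, Z.~Wang and M.~Kolar. Semiparametric nonlinear bipartite graph representation learning with provable guarantees. arXiv:2003.01013, 2020.
\bibitem[Ning et~al.(2017)]{Ning} Y.~Ning, T.~Zhao and H.~Liu. A likelihood ratio framework for high-dimensional semiparametric regression. \emph{Ann. Statist.}, 45, 2017.
\bibitem[Tikhomirov(2018)]{Tik} K.~Tikhomirov. Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.}, 2018. arXiv:1606.03557.
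\bibitem[Troiani et~al.(2024)]{Troiani} E.~Troiani, Y.~Dandi, L.~Defilippis, L.~Zdeborov\'a, B.~Loureiro and F.~Krzakala. Fundamental limits of weak learnability in high-dimensional multi-index models. Preprint, 2024.
\bibitem[van der Vaart and Wellner(1996)]{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Vershynin(2018)]{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Yang and Ma(2026)]{YM} Y.~Yang and C.~Ma. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189, 2026.
\bibitem[Zhong et~al.(2019)]{Zhong} K.~Zhong, Z.~Song, P.~Jain and I.~S. Dhillon. Provable non-linear inductive matrix completion. \emph{NeurIPS}, 2019. Full version: arXiv:1805.10477.
\bibitem[Zilber and Nadler(2022)]{ZN} P.~Zilber and B.~Nadler. Inductive matrix completion: no bad local minima and a fast algorithm. \emph{ICML}, 2022.
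\end{thebibliography}

\end{document}
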